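# Sample complexity of testing an arbitrary geometric hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether deciding that data lie near some member of a family of sets can be much easier than finding that member. A *test* estimates the least mean squared distance to a member of the family, to additive error $\epsilon$, under every distribution on the unit ball. Suppose that $s$ samples suffice for a test. We prove the following for fixed $\epsilon$, with error $O(\epsilon)$ in the conclusions and no dependence on the ambient dimension. For every family, the minimum empirical loss on $O(s\log s)$ samples is also a test. If the family is closed under orthogonal maps, the optimal loss is determined by the norm and $O(s\log s)$ principal components, and a randomized rule fits a nearly optimal member from $O(s^2\log^2 s)$ samples.

These bounds characterize the invariant families that admit dimension-free tests. Among invariant families whose covering numbers are subexponential in the dimension, they are exactly those with bounded covering numbers. This is a converse to a theorem of Narayanan and Mitter. Without invariance, we show that testing can be dimension-free while fitting is not.

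## 1 Introduction

The manifold hypothesis asserts that data are concentrated near a manifold of low dimension. Narayanan and Mitter [12] showed that a nearly optimal manifold of bounded dimension, volume and curvature can be fitted from a number of samples that does not depend on the ambient dimension. Their argument applies to any family of sets with bounded covering numbers, and they proved a lower bound for every fitting rule.

The question that motivates their work, however, is whether the hypothesis is true. The answer is a single number, the optimal loss, and a lower bound for fitting does not show that this number is hard to estimate. Might a better test use far fewer samples than Empirical Risk Minimization (ERM)? Might it handle families too rich to be fitted? We study these questions for all families at once.

Our main results are listed below. In this summary $\epsilon$ is fixed, some $s$-sample test is assumed to have error $\epsilon$ under every distribution, and the conclusions about loss have error $O(\epsilon)$.

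1. For any class of bounded losses, the minimum empirical loss on $O(s\log s)$ samples is a test (Theorem 1 and Corollary 2). The bias of ERM therefore determines the sample complexity of testing up to one logarithm, which cannot be removed in general.
2. For a Lipschitz class that is invariant under orthogonal maps, the optimal loss depends only on the joint law of the norm and $O(s\log s)$ principal components. Conversely, dependence on boundedly many components yields a dimension-free test (Theorem 3).
3. Such a class can be fitted from $O(s^2\log^2s)$ samples (Theorem 4).
4. For invariant families of sets with subexponential covering numbers, the sufficient condition of [12] is necessary, for testing as well as for fitting (Theorem 5 and Corollary 6).
5. Item 3 fails without invariance (Theorem 9). For invariant Lipschitz classes, its bound cannot be lowered to $s^{1+o(1)}$ (Theorem 10).

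None of the upper bounds uses uniform convergence, which can fail for testable families. We instead run a given test on random atomic measures whose atoms are drawn from the data distribution. This makes methods for symmetric properties of discrete distributions applicable to problems with no symmetry. We then turn small bias into a fitting rule that applies ERM to synthetic distributions. The best exponent in item 3 remains open, and we make no claims about running time.

## 2 Connections and related work

Fefferman, Mitter and Narayanan [4] sharpened the bounds of [12] for manifolds of bounded reach. They also gave a test that compares a smaller class of manifolds with a larger one. Theorem 1 covers tests of that form.

The closest general result to item 1 is due to Shalev-Shwartz, Shamir, Srebro and Sridharan [14]. They showed that if a problem is *learnable*, its minimum empirical risk converges to the optimal risk. Their argument avoids repeated samples and so loses a square. We assume only a test and lose a logarithm.

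For symmetric properties of discrete distributions, P. Valiant [19] proved that a canonical tester is nearly optimal. We use his idea of matching moments by altering a small amount of mass, with the Chebyshev polynomials employed by Wu and Yang [20]; see also [18]. Blais, Ferreira Pinto and Harms [1] transferred support-size lower bounds to Boolean classes that satisfy a shattering condition. When the distribution is restricted, estimating the optimal loss can be far easier than learning [9].

Principal components are known to suffice for $k$-means and subspace clustering [5], and recording the residual norm as an extra coordinate appears in [15]. Item 2 shows that *every* testable invariant hypothesis has such a reduction. Rotation invariance was used in [11, 13] to prove lower bounds for particular supervised problems.

Vadhan [17] and Kothari and Livni [10] obtain improper classifiers from algorithms that refute random labels, by a hybrid argument. Our fitting rule combines a hybrid argument with the construction of a synthetic distribution by boosting, as in [16]. It needs no labels and returns a member of the class. The lower bounds use the graph containers of Kleitman and Winston [8], applied to testing in [2], and complexes constructed by Januszkiewicz and Świątkowski [7].

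## 3 Upper bounds on the sample complexity of testing and fitting

The letter $C$ stands for universal constants, and $B$ is the closed unit ball of $\mathbb R^m$. A *loss class* $\mathcal F$ is a nonempty family of measurable functions with values in $[0,1]$. To avoid measurability questions, we take it to be separable in the supremum norm. A family $\mathcal G$ of nonempty closed subsets of $B$ is identified with the class of losses $\mathbf d(x,\mathcal M)^2/4$, for $\mathcal M\in\mathcal G$. These losses are 1-Lipschitz on $B$.

Write $Pf=\int f\,dP$, and let $P_n$ be the empirical measure of $n$ independent samples from $P$. Define
$$\mathcal L(P)=\mathcal L_{\mathcal F}(P)=\inf_{f\in\mathcal F}Pf,\qquad \mathcal L_n(P)=\mathbb E\,\mathcal L(P_n),\qquad \beta_n=\sup_P\big(\mathcal L(P)-\mathcal L_n(P)\big).$$
Since $\mathcal L$ is concave, $\mathcal L_n\le\mathcal L$. McDiarmid's inequality gives, for either sign,
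$$\mathbb P\big[\pm(\mathcal L(P_n)-\mathcal L_n(P))\ge t\big]\le e^{-2nt^2}.\tag{1}$$

**Definition 1.** The class is *$(s,\epsilon)$-testable* if some randomized rule, given $s$ samples from any $P$, estimates $\mathcal L(P)$ within $\epsilon$ with probability at least $3/4$. It is *$(s,\epsilon)$-fittable* if some randomized rule, given $s$ samples from any $P$, returns $\hat f\in\mathcal F$ with $\mathbb E\,P\hat f\le\mathcal L(P)+\epsilon$.

In the hypotheses of Theorems 1–5 we assume $0<\epsilon\le1/2$ and $s\ge\epsilon^{-3}$. The latter can be arranged by enlarging $s$. For a sufficiently large universal $C_1$, put
$$n=\big\lceil C_1\epsilon^{-1}s\log s\big\rceil.\tag{2}$$

### 3.1 Arbitrary classes

**Theorem 1.** *Let $\mathcal F,\mathcal F'$ be loss classes on the same space. Suppose that an $s$-sample rule accepts every $P$ with $\mathcal L_{\mathcal F}(P)\le a$ and rejects every $P$ with $\mathcal L_{\mathcal F'}(P)\ge b$, each with probability at least $3/4$. Then*
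$$\mathcal L_{\mathcal F'}(P)\ge b+2\epsilon\quad\Longrightarrow\quad\mathbb E\,\mathcal L_{\mathcal F}(P_n)>a-\epsilon.$$

The proof is in Section 4. By (1), the rule "accept if $\mathcal L_{\mathcal F}(P_n)\le a-2\epsilon$" then solves the same problem with thresholds $a-3\epsilon$ and $b+2\epsilon$.

**Corollary 2.** *If $\mathcal F$ is $(s,\epsilon)$-testable, then $\beta_n\le5\epsilon$. Conversely, if $\beta_t\le\epsilon$ for some $t\ge2/\epsilon^2$, then $\mathcal F$ is $(t,2\epsilon)$-testable by the estimate $\mathcal L(P_t)$.*

*Proof.* Fix $P$, and take $a=\mathcal L_n(P)+\epsilon$ and any $b>a+2\epsilon$. Comparing the given estimate with $a+\epsilon$ yields a rule as in Theorem 1, with $\mathcal F'=\mathcal F$. Hence $\mathcal L(P)<b+2\epsilon$, and we let $b$ decrease to $a+2\epsilon$. The converse follows from (1). □

The logarithm is needed. On a set of $2k$ points, let $\mathcal F$ consist of the indicators of $k$-element subsets. Then $\mathcal L(P)$ is the sum of the $k$ smallest probabilities. For fixed $\epsilon$, the sorted probability vector can be estimated to $\ell_1$ error $\epsilon$ from $O(k/\log k)$ samples [18]. Yet the uniform distribution shows that $\beta_t\ge1/2$ for $t\le k$.

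### 3.2 Invariant classes

Call $\mathcal F$ *invariant* if it consists of 1-Lipschitz functions on $B$ and is closed under composition with orthogonal maps. The manifold classes of [4, 12] are examples.

For a subspace $W$, let $O_W$ be the group of orthogonal maps fixing $W$ pointwise. Let $P^W$ be the law of $Rx$, where $x\sim P$ and $R$ is an independent uniform element of $O_W$. This distribution records only the projection of $x$ on $W$ and the norm of $x$. Set
$$\lambda(P,W)=\max\{\mathbb E\langle x,u\rangle^2:u\perp W,\ \|u\|\le1\}.$$
If $W$ is spanned by $r$ leading eigenvectors of $\mathbb E\,xx^T$, then $\lambda(P,W)\le1/r$.

**Definition 2.** The class is *$(\lambda,\epsilon)$-reducible* if $|\mathcal L(P)-\mathcal L(P^W)|\le\epsilon$ whenever $\lambda(P,W)\le\lambda$.

**Theorem 3.** *Let $\mathcal F$ be invariant.*

*(a) If it is $(s,\epsilon)$-testable, it is $(\epsilon^2/n,\,9\epsilon)$-reducible.*

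*(b) If it is $(\lambda,\epsilon)$-reducible with $0<\lambda\le1$, it is testable to error $3\epsilon$ from $(C/\epsilon)^{C/\lambda}$ samples.*

**Theorem 4.** *An invariant $(s,\epsilon)$-testable class is $(t,18\epsilon)$-fittable with*
$$t\le C\epsilon^{-6}\log(1/\epsilon)\,s^2\log^2s.$$

For a family $\mathcal G$ of sets, let $U(\eta)$ be the least integer such that each member can be covered by that many closed balls of radius $\eta$.

**Theorem 5.** *Let $\mathcal G$ be invariant and $(s,\epsilon)$-testable. Put $\eta=13\sqrt\epsilon$ and $r=\lceil n/\epsilon^2\rceil$. If $U(\eta)\le\frac12e^{(m-r)/8}$, then*
$$U(16\eta)\le2\Big(1+\frac1{4\eta}\Big)^r.$$

Theorems 3, 4 and 5 are proved in Sections 5, 8 and 6, respectively. Together they give a characterization.

**Corollary 6.** *For each $m$, let $\mathcal G_m$ be an invariant family in $\mathbb R^m$. The following are equivalent.*

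1. *For each $\epsilon>0$ there is an $s$ such that all $\mathcal G_m$ are $(s,\epsilon)$-testable.*
2. *For each $\epsilon>0$ there is an $s$ such that all $\mathcal G_m$ are $(s,\epsilon)$-fittable.*
3. *For each $\epsilon>0$ there is a $\lambda>0$ such that all $\mathcal G_m$ are $(\lambda,\epsilon)$-reducible.*

*If $\log U_m(\eta)=o(m)$ for each $\eta>0$, they are also equivalent to:*

4. *$\sup_mU_m(\eta)<\infty$ for each $\eta>0$.*

*Proof.* Theorem 3 gives $1\Leftrightarrow3$, and Theorem 4 gives $1\Rightarrow2$. For $2\Rightarrow1$, apply Markov's inequality to the excess loss and evaluate the fitted set on fresh samples. Under the growth assumption, Theorem 5 applies for all large $m$, which gives $1\Rightarrow4$. Finally, $4\Rightarrow2$ follows from Theorem 4 of [12], which gives uniform convergence with a sample size depending only on the error parameters and a covering number. □

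## 4 Bounding the bias of ERM using random atoms

We build two random distributions from $P$. The first is close to $P$, and the second has at most $n$ atoms. Their weights are chosen so that $s$ samples cannot tell them apart.

**Lemma 7.** *Let $\ell\ge1$ be an integer, $\Lambda=\ell/12$ and $u_*=\epsilon/(48\ell)$. There are finitely supported probability measures $\nu$ on $[0,\Lambda]$ and $\nu'$ on $[u_*,\Lambda]$ whose moments agree through order $\ell$, with $\nu(\{0\})\ge1-\epsilon$.*

*Proof.* Transfer the Chebyshev polynomial $T_\ell$ to $[u_*,\Lambda]$, and let $u_0,\dots,u_\ell$ be the points there at which it equals $\pm1$. Lagrange interpolation gives coefficients with $h(0)=\sum_ic_ih(u_i)$ for all polynomials $h$ of degree at most $\ell$.

The $c_i$ sum to 1, and they alternate in sign because $0$ lies outside the interval. Applying the formula to the Chebyshev polynomial gives
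$$\sum_i|c_i|=T_\ell(1+\delta),\qquad\delta=\frac{2u_*}{\Lambda-u_*}\le\frac\epsilon{\ell^2}.$$
Moreover $T_\ell(1+\delta)\le\cosh(\ell\sqrt{2\delta})\le e^{\epsilon}$. The measures $\delta_0+\sum_ic_i^-\delta_{u_i}$ and $\sum_ic_i^+\delta_{u_i}$ have equal moments through order $\ell$, and their common mass is at most $e^\epsilon$. Normalize them. □

*Proof of Theorem 1.* Suppose that $\mathcal L_{\mathcal F'}(P)\ge b+2\epsilon$ and $\mathbb E\,\mathcal L_{\mathcal F}(P_n)\le a-\epsilon$. Take $N=C_0s$ and $\ell=\lceil\log_2(100N)\rceil$, and apply Lemma 7. Since $s\ge\epsilon^{-3}$, we can choose $C_0$, and then $C_1$, so that
$$N\ge2s,\qquad\frac{1+\Lambda}{N\epsilon^2}\le\frac1{400},\qquad n\ge\frac{100N}{u_*}.$$

*The two experiments.* For $\mu\in\{\nu,\nu'\}$, let $\{(u,x)\}$ be a Poisson process with intensity $(N/u)\,\mu(du)P(dx)$ on $u>0$. Define
$$Z=\mu(\{0\})P+\sum_{(u,x)}\frac uN\,\delta_x.$$
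Its total mass $|Z|$ has mean 1 and variance at most $\Lambda/N$. Put $Q=Z/|Z|$ when $Z\ne0$.

Given $Z$, observe a Poisson process with intensity $NZ$. If it has at least $s$ points, counted with multiplicity, put them in random order and run the rule on the first $s$. Otherwise reject. Given $Z$ and the number of points, the points are independent samples from $Q$.

The number of points has mean $N$ and variance at most $N(1+\Lambda)$. By Chebyshev's inequality, each of the events "fewer than $s$ points" and "$\big||Z|-1\big|>\epsilon$" has probability at most $0.01$.

*The observations have nearly the same law.* An atom $(u,x)$ is observed a Poisson$(u)$ number of times. By the marking theorem, the observation is a superposition of independent Poisson processes indexed by $j\ge1$. The points of the $j$th are repeated $j$ times, and its intensity is $\alpha_j(\mu)P$, where
$$\alpha_j(\mu)=N\int\frac{e^{-u}u^{j-1}}{j!}\,d\mu(u).$$
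The mass of $\mu$ at zero contributes only to $j=1$. Expanding $e^{-u}$ and cancelling the matched moments, we bound the total variation distance between the two observations by
$$\sum_j|\alpha_j(\nu)-\alpha_j(\nu')|\le N\sum_{i>\ell}\frac{(2\Lambda)^i}{i!}\le N\sum_{i>\ell}\Big(\frac{2e\Lambda}{i}\Big)^i\le N2^{-\ell}\le0.01.\tag{3}$$

*The first experiment usually rejects.* If $\mu=\nu$ and $|Z|\le1+\epsilon$, then $Q\ge(1-2\epsilon)P$ as measures. Hence $\mathcal L_{\mathcal F'}(Q)\ge b$. The probability of acceptance is at most $0.27$.

*The second experiment usually accepts.* If $\mu=\nu'$, then $Z$ consists only of the sampled atoms. Their number $K$ has mean at most $N/u_*$, so $K\le n$ with probability at least $0.99$.

Condition on $K$ and the weights, assuming $K\le n$ and $|Z|\ge1/2$. The locations are independent samples from $P$. We may generate them by drawing $n$ samples and a uniformly random injection $[K]\to[n]$. The average of $Q$ over this injection is $P_n$. Concavity therefore gives
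$$\mathbb E\,\mathcal L_{\mathcal F}(Q)\le\mathbb E\,\mathcal L_{\mathcal F}(P_n)\le a-\epsilon.$$

Moving an atom changes $\mathcal L_{\mathcal F}(Q)$ by at most its weight in $Q$. These weights sum to 1 and are at most $2\Lambda/N$. The Efron–Stein inequality bounds the conditional variance by $\Lambda/N$. Thus $\mathcal L_{\mathcal F}(Q)\le a$ with conditional probability at least $0.99$.

In total, the second experiment accepts with probability at least $0.75-0.04=0.71$. This contradicts (3). □

## 5 Relating testability to principal components

Outside the leading principal components, the points of a sample are nearly orthogonal. An invariant class can then see only their lengths.

**Lemma 8.** *If $\mathcal F$ is invariant, then for every $n$, $P$ and $W$,*
$$|\mathcal L(P)-\mathcal L(P^W)|\le\beta_n+4\sqrt{n\,\lambda(P,W)}.$$

*Proof.* Put $\lambda=\lambda(P,W)$ and note that $\lambda(P^W,W)\le\lambda$. Since $0\le\mathcal L-\mathcal L_n\le\beta_n$, it suffices to prove
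$$|\mathcal L_n(P)-\mathcal L_n(P^W)|\le4\sqrt{n\lambda}.$$
Couple the two samples as $y_i+w_i$ and $y_i+w_i'$. Here $y_i\in W$, $w_i\perp W$, and $w_i'=R_iw_i$ for independent uniform $R_i\in O_W$. Moving the points of a sample changes its optimal loss by at most their mean displacement.

If $\dim W^\perp<n$, then $\mathbb E\|w_i\|^2\le n\lambda$, and the claim follows.

Otherwise, the Gram–Schmidt procedure gives orthonormal $e_1,\dots,e_n\in W^\perp$, with $e_i$ depending only on $w_1,\dots,w_i$, such that
$$w_i=h_i+c_ie_i,\qquad c_i\ge0,\qquad h_i\in\operatorname{span}(e_1,\dots,e_{i-1}).$$
Independence gives $\mathbb E\|h_i\|^2\le n\lambda$. Replacing $w_i$ by $\|w_i\|e_i$ keeps the point in $B$ and moves it by at most $2\|h_i\|$. Do the same for the second sample, obtaining $e_i'$.

An element of $O_W$ sends each $e_i$ to $e_i'$, and so maps one modified sample onto the other. By invariance their optimal losses are equal. Each modification cost at most $2\sqrt{n\lambda}$ in expectation. □

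We also need two elementary facts.

*Finding $W$.* Let $\Sigma=\mathbb E\,xx^T$, and let $\hat\Sigma$ be its estimate from $N$ samples. If $W$ is spanned by $\min(r,m)$ leading eigenvectors of $\hat\Sigma$, then
$$\lambda(P,W)\le1/r+\|\hat\Sigma-\Sigma\|_F,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/N.\tag{4}$$

*Rounding.* Put $f^W(x)=\mathbb E f(Rx)$ for $R$ uniform in $O_W$, and let $\mathcal F^W=\{f^W:f\in\mathcal F\}$. Then $\mathcal L_{\mathcal F^W}(P)=\mathcal L(P^W)$. Every point of $B$ can be moved by $O_W$ into one fixed subspace of dimension at most $r+1$. Take an $\epsilon$-net $X$ of the unit ball of that subspace. Rounding to $X$ changes every $f^W$ by at most $\epsilon$, and
$$|X|\le(3/\epsilon)^{r+1}.\tag{5}$$

*Proof of Theorem 3.* Part (a) follows from Corollary 2 and Lemma 8.

For (b), take $r=\lceil2/\lambda\rceil$ and $N\ge32/\lambda^2$ in (4). Then $\lambda(P,W)\le\lambda$ with probability at least $7/8$. Round $\lceil64|X|/\epsilon^2\rceil$ fresh samples to $X$. With probability at least $7/8$, their empirical law $\hat p$ is within $\epsilon$ of their true law in $\ell_1$. When both events hold, $\mathcal L_{\mathcal F^W}(\hat p)$ is within $3\epsilon$ of $\mathcal L(P)$. □

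## 6 Families with a subexponential covering number

*Proof of Theorem 5.* The hypothesis forces $m>r$. Fix $\mathcal M\in\mathcal G$, and let $A\subseteq\mathcal M$ be a maximal set whose pairwise distances exceed $16\eta$. It suffices to bound $|A|$.

Let $P$ be uniform on $A$, and let $W$ be spanned by $r$ leading eigenvectors of its second moment matrix. Since $\mathcal L(P)=0$, Theorem 3 gives $\mathcal L(P^W)\le9\epsilon$.

The points of $A$ within $4\eta$ of $W$ have $8\eta$-separated projections on $W$. There are therefore at most $(1+1/(4\eta))^r$ of them. If the asserted bound fails, at least half the points of $A$ are farther than $4\eta$ from $W$.

For such a point $x$, the vector $Rx$ is uniform on a sphere of radius greater than $4\eta$ in an affine space of dimension $m-r$. A ball of radius $2\eta$ meets this sphere inside a cap of angular radius $\pi/3$, which has measure at most $e^{-(m-r)/8}$.

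For any $\mathcal M'\in\mathcal G$, the $\eta$-neighborhood of $\mathcal M'$ is covered by $U(\eta)$ such balls. Thus $\mathbf d(Rx,\mathcal M')>\eta$ with probability at least $1/2$. It follows that
$$\mathcal L(P^W)\ge\frac12\cdot\frac12\cdot\frac{\eta^2}4>9\epsilon,$$
a contradiction. □

## 7 Minimax lower bounds on the sample complexity of fitting

**Theorem 9.** *For every $k\ge2$ there is a family of $k$-dimensional flat discs in some $\mathbb R^m$ with the following properties. For every $\epsilon\le1/2$ it is testable to error $\epsilon$ from $C\epsilon^{-3}\log(1/\epsilon)$ samples. Every fitting rule using at most $k/2$ samples has expected excess loss at least $1/16$ for some $P$.*

**Theorem 10.** *For every $\epsilon>0$ there is $c>0$ such that, for arbitrarily large $s$, some invariant class of Lipschitz losses is $(s,\epsilon)$-testable but not $(\lfloor s^{1+c}\rfloor,1/16)$-fittable.*

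The losses in Theorem 10 are not claimed to be squared distances. Its proof is in the appendix. Both proofs use the following form of the container argument [2, 8].

Let $\Gamma$ be a finite graph, and let $q$ be a measure of mass at most 1 on its vertices. A *draw from $q$* is the vertex $v$ with probability $q(v)$, and is otherwise blank. Call a vertex set *$\eta$-sparse* if each of its vertices has neighbors of total mass less than $\eta$ within the set.

**Lemma 11.** *Let $\hat q$ be the empirical measure of $n$ draws. With probability at least $1-(n+1)^{D/\eta}e^{-2n\epsilon^2}$, for every union $A$ of $D$ independent sets there is a union $A'$ of $D$ $\eta$-sparse sets such that*
$$\hat q(A)\le q(A')+\epsilon+\frac D{\eta n}.$$

*Proof.* For a vertex set $I$, let $Y(I)$ consist of the vertices with no neighbor in $I$. Let $S(I)$ consist of those vertices of $Y(I)$ whose neighbors in $Y(I)$ have mass less than $\eta$. Then $S(I)$ is $\eta$-sparse.

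Let $K$ be an independent set of sampled vertices. Start with $I=\emptyset$, and add a vertex of $K\setminus S(I)$ to $I$ as long as one exists. We always have $K\subseteq Y(I)$, and each step lowers $q(Y(I))$ by at least $\eta$. The process ends with $K\subseteq S(I)$ and $|I|\le1/\eta$.

Thus the sampled vertices of $A$ lie in a set $S(I_1)\cup\dots\cup S(I_D)$ specified by $D$ lists of at most $1/\eta$ sample indices. There are at most $(n+1)^{D/\eta}$ choices of lists. For each choice, the remaining draws are independent of the specified set. Apply Hoeffding's inequality and a union bound. □

*Proof of Theorem 9.* Januszkiewicz and Świątkowski [7] construct compact 6-large simplicial pseudomanifolds of every dimension. In particular, for each $k\ge2$ there is a finite graph $G$ such that:

- $G$ has no induced 4-cycle;
- every maximal clique has $k$ vertices;
- every clique with $k-1$ vertices lies in exactly two maximal cliques.

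Index the coordinates of $\mathbb R^m$ by the vertices. For each maximal clique $\sigma$, let $\mathcal M_\sigma=B\cap\operatorname{span}\{e_v:v\in\sigma\}$. Put $q(v)=\mathbb E\,x_v^2$ and $\omega(q)=\max_\sigma q(\sigma)$. Then
$$4\mathcal L(P)=\sum_vq(v)-\omega(q).$$

*Testing.* A sample $x$ yields a draw from $q$ if we select $v$ with probability $x_v^2$. Let $\Gamma$ be the complement of $G$.

Every $\epsilon$-sparse set $S$ has $q(S)\le\omega(q)+2\epsilon$. This is clear if $S$ is a clique of $G$. Otherwise, choose two vertices of $S$ that are not adjacent in $G$. Their common $G$-neighbors form a clique, because there is no induced 4-cycle (compare [6]). This clique misses less than $2\epsilon$ of the mass of $S$.

Apply Lemma 11 with $D=1$, $\eta=\epsilon$ and $C\epsilon^{-3}\log(1/\epsilon)$ draws. It gives $\omega(\hat q)\le\omega(q)+4\epsilon$ with probability at least $7/8$. With the same probability, Hoeffding's inequality gives both $\omega(\hat q)\ge\omega(q)-\epsilon$ and an estimate of the total mass within $\epsilon$. Rescaling $\epsilon$ proves the first claim.

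*Fitting.* Choose $\sigma$ uniformly, and let $P$ be uniform on $\{e_v:v\in\sigma\}$, so that $\mathcal L(P)=0$. A fresh vertex $v$ is absent from the sample with probability at least $1/2$.

On that event, replace $(\sigma,v)$ by $(\sigma',v')$, where $\sigma'=(\sigma\setminus\{v\})\cup\{v'\}$ is the other maximal clique containing $\sigma\setminus\{v\}$. This involution preserves probability and leaves the sample unchanged. The vertices $v,v'$ are not adjacent, since no clique has $k+1$ vertices. The output clique therefore misses at least one of them. Its expected loss is at least $\frac12\cdot\frac12\cdot\frac14$. □

## 8 Algorithmic implications

Small bias does not imply that ERM returns a good set. For the family of all closed sets the bias is zero, yet ERM may return the sample itself. We therefore minimize the loss on distributions that we construct.

### 8.1 Fitting on a finite set

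Let $\mathcal F$ be any loss class on a finite set $X$ with $|X|\ge2$, and let $p$ be the unknown distribution. Put $T=\lceil2\epsilon^{-2}\log|X|\rceil$ and $\kappa=\sqrt{2\log|X|/T}$. Let $q_1$ be uniform on $X$. For $t=1,\dots,T$, do the following.

1. Choose $f_t\in\mathcal F$ with $q_tf_t\le\mathcal L(q_t)+\epsilon$.
2. Choose $i\in[n]$ uniformly. Independently draw $z_j$ from $q_t$ for $j<i$, and from $p$ for $j>i$. Define
$$g_t(x)=\inf_{f\in\mathcal F}\Big(f(x)+\sum_{j\ne i}f(z_j)\Big).$$
3. Set $q_{t+1}(x)\propto q_t(x)\exp\big(\kappa(f_t(x)-g_t(x))\big)$.

Return $f_t$ for a uniformly random $t$.

**Proposition 12.** *For every $n$, this rule uses at most $nT$ samples from $p$ and has expected excess loss at most $\beta_n+2\epsilon$.*

*Proof.* Each $f_t-g_t$ takes values in an interval of length 2. The regret bound for exponential weights [3, Theorem 2.2] gives, for every outcome,
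$$\frac1T\sum_t(p-q_t)(f_t-g_t)\le\frac{\log|X|}{\kappa T}+\frac\kappa2\le\epsilon.\tag{6}$$

Condition on the rounds before $t$. Let $H_i$ be the expected optimal empirical loss for $i$ samples from $q_t$ together with $n-i$ samples from $p$. Given $i$, the expectation of $(q_t-p)g_t$ is $n(H_i-H_{i-1})$. Averaging over $i$ gives
$$\mathbb E\,(q_t-p)g_t=\mathcal L_n(q_t)-\mathcal L_n(p)\ge\mathcal L(q_t)-\beta_n-\mathcal L(p).$$
Also $(p-q_t)f_t\ge pf_t-\mathcal L(q_t)-\epsilon$. Adding these inequalities cancels $\mathcal L(q_t)$. Take expectations and use (6). □

### 8.2 Fitting an invariant class

*Proof of Theorem 4.* Let $n$ be as in (2), so that $\beta_n\le5\epsilon$. Put $r=\lceil2n/\epsilon^2\rceil$. The rule has three steps.

1. Compute $W$ from $r^2$ samples, as in (4).
2. Round fresh samples to the set $X$ of (5). Run the rule of Section 8.1 for $\mathcal F^W$, obtaining $f^W$.
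3. Return $f\circ R$, with $R$ uniform in $O_W$.

The output belongs to $\mathcal F$, and its loss averaged over $R$ is $Pf^W$.

We first check that $\mathcal F^W$ has bias at most $\beta_n$. Let $x_1,\dots,x_n$ be samples from any $Q$, and let $R_i$ be independent uniform elements of $O_W$. The points $R_ix_i$ are independent samples from $Q^W$. Given the $x_i$, their empirical measure has mean $(Q_n)^W$. By concavity,
$$\mathbb E\,\mathcal L_{\mathcal F^W}(Q_n)\ge\mathcal L_n(Q^W)\ge\mathcal L_{\mathcal F^W}(Q)-\beta_n.$$

Proposition 12 and the two rounding errors now give
$$\mathbb E[Pf^W\mid W]\le\mathcal L(P^W)+\beta_n+4\epsilon.$$
By (4), $\mathbb E\,\lambda(P,W)\le2/r\le\epsilon^2/n$. Lemma 8 and Jensen's inequality yield $\mathbb E\,\mathcal L(P^W)\le\mathcal L(P)+\beta_n+4\epsilon$. The expected excess loss is thus at most $2\beta_n+8\epsilon\le18\epsilon$.

The number of samples is at most $r^2+nT\le Cn^2\epsilon^{-4}\log(1/\epsilon)$. Substitute (2). □

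## A Proof of Theorem 10

We average a sequence of hypotheses, each weaker than the one before. A good empirical fit at one level implies a good true fit at the next, so the bias telescopes.

Fix $\epsilon$ and put $J=\lceil1/\epsilon\rceil$. For a large integer $L$, set
$$D_j=L^{7^j},\qquad k=D_J,\qquad n=k^3/L,\qquad T=2\lfloor k^3/40\rfloor.$$
All asymptotics are as $L\to\infty$.

**The graph.** Let $\Gamma$ have $\lfloor e^k\rfloor$ vertices and independent edges of probability $k^{-2}$. With probability tending to 1, it has the following two properties.

(i) Every vertex set $S$ spans at least $|S|(|S|-33k^3)/(4k^2)$ edges.

(ii) Every set of at most $T$ vertices has at least $e^{0.9k}$ other vertices adjacent to none of its members.

For (i), only sets of size $i\ge33k^3$ matter. Chernoff's bound gives failure probability at most $e^{-i(i-1)/(16k^2)}\le e^{-2ki}$ for each, and there are at most $e^{ki}$ of them. For (ii), the expected number of such vertices is at least $2e^{0.9k}$. The failure probability for one set is at most $\exp(-e^{0.9k}/4)$, and there are $e^{O(k^4)}$ sets. Fix a graph with both properties.

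**One level.** Let $\omega_j(q)$ be the largest $q$-mass of a union of $D_j$ independent sets. We claim that for $n$ draws, large $L$, all $j<J$ and all $q$,
$$\mathbb E\,\omega_j(\hat q)\le\omega_{j+1}(q)+2\epsilon.\tag{7}$$
Put $D=D_j$, $\eta=D^2/n$ and $\theta=1/(D^2k^3)$. Consider an $\eta$-sparse set.

Its vertices of mass at least $\theta$ induce a graph of maximum degree at most $\eta/\theta\le D^5$. They form a union of $D^5+1$ independent sets.

Let $w$ be the mass of its other vertices. Select each of these independently with probability $q(v)/\theta$. The selected set has expected size $w/\theta$, and its expected number of edges is at most $w\eta/(2\theta^2)$. Property (i) and Jensen's inequality give
$$w\le33k^3\theta+2\eta k^2\le35/D^2,$$
where we used $L\le D$ and $k\ge D^7$.

Since $D(D^5+1)\le D_{j+1}$, a union of $D$ $\eta$-sparse sets has mass at most $\omega_{j+1}(q)+35/D$. Finally, $D/\eta=n/D=o(n/\log n)$, so Lemma 11 proves (7).

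**The class.** Place the vertices at $1/2$-separated points of the unit ball of $\mathbb R^{2k}$, which is possible by a volume comparison. Let $\phi_v(x)=(1/4-\|x-v\|)_+$. Let $\mathcal F_0$ consist of the functions
$$1-\frac1J\sum_{j=0}^{J-1}\sum_{v\in A_j}\phi_v,$$
where each $A_j$ is a union of $D_j$ independent sets. These functions are 1-Lipschitz with values in $[3/4,1]$. Let $\mathcal F$ consist of their compositions with orthogonal maps.

**Testing.** With $q(v)=4P\phi_v$, we have
$$\mathcal L_{\mathcal F_0}(P)=1-\frac1{4J}\sum_{j<J}\omega_j(q).$$
A sample $x$ yields a draw from $q$ if we select $v$ with probability $4\phi_v(x)$. Since $\omega_j$ is convex, this extra randomization can only raise its expected empirical value. Summing (7) shows that the bias of $\mathcal F_0$ at sample size $n$ is at most $(1/J+2\epsilon)/4\le\epsilon$.

The orthogonal group has an $\epsilon$-net in operator norm with at most $(C/\epsilon)^{4k^2}$ elements, and $k^2=o(n)$. Apply (1) to each corresponding rotation of $\mathcal F_0$. A union bound gives $\mathcal L_{\mathcal F}(P_n)\ge\mathcal L_{\mathcal F}(P)-3\epsilon$ with probability $1-o(1)$. The bound in the other direction follows from (1) and concavity. Thus $\mathcal F$ is $(n,3\epsilon)$-testable.

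**Fitting.** Choose uniformly an ordered independent set $(v_1,\dots,v_T)$, and let $P$ be uniform on it. Then $\mathcal L_{\mathcal F}(P)=3/4$. By exchangeability, a sample of size at most $T/2$ can be simulated from $v_1,\dots,v_{T/2}$.

By (ii), the tuple has entropy at least $0.9kT$. Its successive conditional entropies are nonincreasing and at most $k$. Hence, for every $i>T/2$,
$$H(v_i\mid v_1,\dots,v_{T/2})\ge0.8k.$$

By (i), independent sets have at most $33k^3$ vertices. Any member of $\mathcal F$ therefore equals 1 outside at most $33Jk^4$ open balls of radius $1/4$, and each ball contains at most one vertex. Let $\pi$ be the probability that the output is less than 1 at $v_i$. Conditioning on whether this happens gives
$$0.8k\le\log2+\log(33Jk^4)+(1-\pi)k.$$
Thus $\pi\le0.2+o(1)$. The expected excess loss is at least $\frac14\cdot\frac12(0.8-o(1))>1/16$.

For $c=7^{-J}/4$ and large $L$, we have $n^{1+c}\le k^3L^{-1/4}\le T/2$. Taking $s=n$ and replacing $\epsilon$ by $\epsilon/3$ completes the proof. □
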